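# COMPOSING WITH LABELS ALONE: FINITE INTERFACES EXIST ONLY FOR MIN–MAX, PROBABILITY AND THEIR ORDINAL SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuzzy connectives are defined on real numbers, but the components that apply them often exchange only finitely many labels. We ask which connectives survive this restriction. A finite interface encodes each input as a label, combines labels through possibly randomized tables, and must stay accurate on expressions of every size. We classify all continuous conjunction–disjunction pairs that admit such interfaces. They are exactly min–max, the probability calculus $(xy,\ x+y-xy)$, and their ordinal sums, up to a change of scale. Deterministic tables suffice only for min–max. For every other Archimedean pair, including the Łukasiewicz and Einstein pairs, no fixed number of labels can tell values near zero from values near one with a fixed advantage over guessing. This holds even when every node has its own table, designed for the expression at hand. We also determine all operations, continuous or not, that can be added to the probability calculus: they must be affine on $(0,1)$ in each argument. The proofs assume no smoothness and no numerical meaning for the labels. The rules of independent probability thus follow from requiring that a finite vocabulary be reusable.

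## 1 INTRODUCTION

A label that is passed to the next calculation will be rounded again. If one component reports "most" and another reports "some", their conjunction must also be reported in the available vocabulary. A long argument repeats this step many times, and the vocabulary cannot grow with it.

Anonymous (2027) studies this problem for multiplication by supplied factors. That paper constructs the smallest exact interface for a finite set of factors and shows that none exists for all factors. It then proves that a decision margin $\gamma$ requires $\Theta(1/\gamma)$ states when the scalar is stored once. Repeated quantization is explicitly outside that result, and the product is a modeling choice. Two questions therefore remain. Can finitely many labels support unlimited reuse when both operands are labels? Which operations allow it?

We answer both for all continuous t-norms and t-conorms, the standard models of conjunction and disjunction. Two positive cases are classical. Minimum and maximum commute with monotone rounding. The product and the probabilistic sum can be carried by random sample counts, as in the multiplexing of von Neumann (1956). The two mechanisms can be combined on disjoint subintervals, giving an ordinal sum.

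Our main theorem states that nothing else works. It covers every encoding and every randomized table, including tables that depend on the whole expression. The labels need not be ordered, and their readout need not be unbiased. For Archimedean connectives, which have no idempotents other than 0 and 1, there is no intermediate behavior. Either every accuracy is attainable, or values below $.01$ cannot be told from values above $.99$ with probability $.51$.

A second theorem covers the rest of the language. Given an Archimedean conjunction and disjunction, we characterize the families of negations, hedges, implications and aggregation rules that can accompany them. No regularity is assumed for these additional operations.

The main difficulty is that continuous connectives can be highly irregular, and labels can encode anything. We show that a finite interface forces a certain space of functions to be finite-dimensional and to contain a nonconstant function. Smoothness, and then the product rule, follow from this.

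## 2 Related Work

**Finite vocabularies.** Zadeh (1975) returns computed truth values to a vocabulary by linguistic approximation. Bonissone & Decker (1986) compare t-norms experimentally on term sets of limited granularity. Differentiable logics face the same choice of connectives (Badreddine et al., 2022; van Krieken et al., 2022). We take the encoder–transition–readout formulation from Anonymous (2027) and allow randomness and two labeled operands. To our knowledge, the connectives admitting accuracy uniform in expression size have not been classified before.

**Characterizing a calculus.** Cox (1946) derives probability from consistency with Boolean logic. Bellman & Giertz (1973) derive min–max from axioms that include distributivity. Frank (1979) classifies the pairs satisfying $T+S=x+y$. These arguments assume identities relating the connectives. We assume no identity relating conjunction to disjunction.

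**Computing with random labels.** Our count tables are those of multiplexing and stochastic computing (von Neumann, 1956; Gaines, 1969), and we claim no novelty for them. When $p$ is encoded by coin flips of bias $p$, fixed circuits compute polynomials (Qian et al., 2011). With unlimited flips, finite automata compute rational functions (Mossel & Peres, 2005), and general procedures compute many more (Keane & O'Brien, 1994). Those results fix the encoding. Ours must exclude all encodings.

**Bounded messages.** The closest impossibility result is that of Jain et al. (2019): bounded-alphabet message passing on trees cannot reach the reconstruction threshold of belief propagation. Distortion accumulation for linear functions (Yang et al., 2017) and approximate counting (Nelson & Yu, 2022; Wang, 2024) give further bounds for particular recursions. We instead classify the recursions.

## 3 The Label Interface and Its Connectives

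### 3.1 Labels, Tables and Accuracy

A *calculus* is a family of operations $f:[0,1]^n\to[0,1]$ of finite arities. An *expression* is a finite rooted tree with an operation at each internal node. An input places a number at each leaf and determines the expression's value. Constants are leaves too, and a repeated variable occupies several leaves.

An *interface with $M$ labels* has three parts:

- an encoder, assigning a distribution $E_x$ on labels to each $x\in[0,1]$;
- a table $K_f$ for each operation, mapping input labels to a distribution on labels;
- a readout, mapping labels to numbers.

Evaluation proceeds from the leaves upward, with independent randomness at each node. The interface is *$(\gamma,\delta)$-accurate* if, for every expression and input, its readout is within $\gamma$ of the value with probability at least $1-\delta$. A calculus is *finitely composable* if such an interface exists for all $\gamma,\delta>0$.

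Our impossibility results apply to a stronger model and a weaker goal. A *scheme with $M$ labels* may choose a different encoder or table at every node of every expression. These choices may depend on the expression but not on its input. A scheme *resolves* $u<v$ if there are an $\eta>0$ and, for each expression, a possibly randomized decision from the root label with

$$\Pr(\text{high})\ge\tfrac12+\eta\ \text{ if the value is}\ge v,\qquad \Pr(\text{high})\le\tfrac12-\eta\ \text{ if the value is}\le u.\tag{1}$$

Both $M$ and the *advantage* $\eta$ are independent of the expression.

### 3.2 Conjunction and Disjunction

A *t-norm* $T$ is a commutative, associative, nondecreasing operation on $[0,1]$ with identity 1. A *t-conorm* $S$ has identity 0 instead. Both are continuous throughout.

We use the representation theorem of Mostert & Shields (1957) and Ling (1965); see Klement et al. (2000). The set $\{x:T(x,x)\ne x\}$ is a disjoint union of open intervals, the *components* of $T$. Unless $x,y$ lie in a common component, $T(x,y)=\min(x,y)$. Each component $(a,b)$ has a continuous, strictly decreasing *generator* $t:[a,b]\to[0,\infty]$ with $t(b)=0$. Dually, $S$ equals $\max$ outside its components, and each of them has an increasing generator $s$ with $s(a)=0$. On the closures of the respective components,

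$$t(T(x,y))=\min\{t(x)+t(y),\,t(a)\},\qquad s(S(x,y))=\min\{s(x)+s(y),\,s(b)\}.\tag{2}$$

A component is *strict* if its generator is unbounded. An operation is *Archimedean* if its only component is $(0,1)$.

Call $(T,S)$ an *ordinal sum of probability calculi* if $T$ and $S$ have the same components and each component has an increasing homeomorphism $\phi:[a,b]\to[0,1]$ with

$$\phi(T(x,y))=\phi(x)\phi(y),\qquad 1-\phi(S(x,y))=(1-\phi(x))(1-\phi(y)).\tag{3}$$

Min–max is the case with no components.

## 4 Which Calculi Can Finite Labels Carry?

**The classification (Theorem B.6).** *A continuous pair $(T,S)$ is finitely composable if and only if it is an ordinal sum of probability calculi. Otherwise there are $0<u<v<1$ that no scheme with finitely many labels resolves.*

**Construction.** Within a component, encode $x$ as a count drawn from $\mathrm{Bin}(k,\phi(x))$. To combine counts $i$ and $j$, draw independent uniform subsets of $\{1,\dots,k\}$ of those sizes. Return the size of their intersection for $T$ and of their union for $S$. For $k=4$, the conjunction of 3 and 3 is 2 with probability $3/4$ and 3 otherwise. These tables satisfy

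$$\sum_{i,j}E_x(i)\,E_y(j)\,K_f(\,\cdot\mid i,j)=E_{f(x,y)}.\tag{4}$$

The root label is therefore distributed as a fresh encoding of the true value, at every depth. A finite ordered partition handles comparisons between components (Proposition A.2).

**Why nothing else works.** Any $M+1$ encodings into $M$ labels are linearly dependent. Hence two distributions on those inputs, with disjoint supports, produce exactly the same label distribution. No table can tell them apart, however many independent copies it receives. The calculus must then be unable to tell them apart as well. A Ramsey argument extends this observation to node-dependent encoders (Lemma B.1).

A long disjunction adds generator values, so it detects large ratios between their expectations (Lemma B.2). This constrains how quickly a long conjunction can approach the bottom of a component of $S$. If the decay is too fast, the largest input is exposed. If it is too slow, inputs at widely separated scales can be isolated one at a time. In the remaining case, expressions detect the mean of $e^{-\alpha t}$ for some $\alpha>0$ (Proposition B.4).

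Expressions then also detect the mean of this function after any sequence of conjunctions and disjunctions with constants. All these functions must span a space of dimension at most $M$. That space is invariant under translation in both generator coordinates, which forces (3) (Proposition B.5).

**The role and cost of randomness (Propositions A.3 and A.4).** Deterministic interfaces exist at every accuracy only for min–max. For the probability calculus, $1+\lceil\log(2/\delta)/(2\gamma^2)\rceil$ labels give $(\gamma,\delta)$-accuracy. A reduction to Leighton & Rivest (1986) shows that root-mean-square error $\gamma$ requires $\Theta(\gamma^{-2})$ labels, compared with $\Theta(\gamma^{-1})$ for one-time storage.

## 5 Additional Connectives: Every Accuracy or None

Call an operation *sectionwise affine* if fixing all but one argument, anywhere in $[0,1]$, always leaves a function that is affine on $(0,1)$. For continuous operations, this means multi-affine: affine in each argument separately.

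**All admissible extensions (Theorem C.2).** *Let a calculus contain a continuous Archimedean t-norm and t-conorm, together with arbitrary further operations. If one increasing change of scale turns the pair into $(xy,\ x+y-xy)$ and makes every operation sectionwise affine, the calculus is finitely composable. Otherwise no scheme with finitely many labels resolves any pair $0<u<v<1$.*

**Why affinity is forced.** The probability calculus can rescale an input affinely and can detect any difference of means. A collision among $M+1$ equally spaced inputs therefore gives a linear relation that every section satisfies along all arithmetic progressions. This makes the section a polynomial of degree below $M$. The same bound applies to its iterates, so its degree is at most one.

## 6 Consequences for Standard Connectives

### 6.1 Which Pairs Pass?

For strict Archimedean pairs, (3) says that $e^{-\lambda t}+e^{-\kappa s}=1$ for some $\lambda,\kappa>0$. Suppose that $S(x,y)=1-T(1-x,1-y)$ and that $g=e^{-t}$ has finite positive derivatives at 0 and 1. Expanding at the endpoints forces $\lambda=\kappa=1$, and hence $g(1/2)=1/2$. Table 1 applies these tests.

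*Table 1: Finite composability of standard pairs. Parameters range over $0<\theta<\infty$.*

| Pair | Finitely composable | Reason |
|---|---|---|
| Minimum, maximum | Yes, deterministically | No components |
| Product, probabilistic sum | Yes, only with randomness | Equation (3) |
| Product, maximum | No | Components differ |
| Product, bounded sum | No | $S$ is not strict |
| Łukasiewicz | No | Neither operation is strict |
| Hamacher, $\theta\ne1$ (Einstein: $\theta=2$) | No | $g(1/2)=1/(1+\theta)$ |
| Frank, $\theta\ne1$ | No | $g(1/2)=1/(1+\sqrt\theta)$ |

### 6.2 What Can Accompany the Product?

The probability calculus admits the negation $1-x$, weighted means, the Reichenbach implication $1-x+xy$, the mixture $zx+(1-z)y$, and the crisp tests $1\{x=0\}$ and $1\{x=1\}$. It does not admit the minimum, the residual implication $\min(1,y/x)$, or the hedges $x^2$ and $\sqrt x$. Thus two separately computed labels for $x$ can be multiplied, but a single label cannot be squared.

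A Gaussian membership function is also excluded as an internal operation, although it can be applied at the readout. This gives a further reason for the choice in Anonymous (2027) to evaluate memberships only after composition.

## 7 Discussion and Limitations

The choice of connectives is usually treated as a question of semantics or trainability. Once intermediate results must fit a fixed vocabulary at every depth, only order and independent probability remain.

The impossibility results concern worst-case expressions of unbounded size. They give no rate at which the vocabulary must grow, and they do not classify chains in which one operand is always supplied exactly. A seed shared between nodes is covered if it has a fixed number $K$ of values: run all $K$ versions with $M^K$ labels and draw the seed at the readout. Unbounded shared randomness and discontinuous t-norms remain open. We make no empirical claim about trained models or human judgments.

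## REFERENCES

Anonymous. Beyond labels: A composable ordinal interface for language models. Under review at *ICLR*, 2027.

P. M. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. *Proceedings of the AMS*, 15, 1964.

S. Badreddine, A. d'Avila Garcez, L. Serafini, and M. Spranger. Logic tensor networks. *Artificial Intelligence*, 303, 2022.

R. Bellman and M. Giertz. On the analytic formalism of the theory of fuzzy sets. *Information Sciences*, 5, 1973.

P. P. Bonissone and K. S. Decker. Selecting uncertainty calculi and granularity: An experiment in trading-off precision and complexity. In *Uncertainty in Artificial Intelligence*, 1986.

R. T. Cox. Probability, frequency and reasonable expectation. *American Journal of Physics*, 14, 1946.

M. J. Frank. On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. *Aequationes Mathematicae*, 19, 1979.

B. R. Gaines. Stochastic computing systems. In *Advances in Information Systems Science*, volume 2, 1969.

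V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. In *COLT*, 2019.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

E. P. Klement, R. Mesiar, and E. Pap. *Triangular Norms*. Kluwer, 2000.

F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6), 1986.

C.-H. Ling. Representation of associative functions. *Publicationes Mathematicae Debrecen*, 12, 1965.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25, 2005.

P. S. Mostert and A. L. Shields. On the structure of semigroups on a compact manifold with boundary. *Annals of Mathematics*, 65, 1957.

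J. Nelson and H. Yu. Optimal bounds for approximate counting. In *PODS*, 2022.

W. Qian, X. Li, M. D. Riedel, K. Bazargan, and D. J. Lilja. An architecture for fault-tolerant computation with stochastic logic. *IEEE Transactions on Computers*, 60, 2011.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

E. van Krieken, E. Acar, and F. van Harmelen. Analyzing differentiable fuzzy logic operators. *Artificial Intelligence*, 302, 2022.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

Y. Wang. Tight streaming lower bounds for deterministic approximate counting. *arXiv:2406.12149*, 2024.

W. H. Wilson. On a certain general class of functional equations. *American Journal of Mathematics*, 40, 1918.

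Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. *IEEE Transactions on Information Theory*, 63, 2017.

L. A. Zadeh. Fuzzy logic and approximate reasoning. *Synthese*, 30, 1975.

## A Interface Constructions

### A.1 Count Tables and Ordinal Sums

**Lemma A.1 (Multiplexing).** *Let $f:[0,1]^n\to[0,1]$ be multi-affine and let $k\ge1$. One randomized table maps independent counts with laws $\mathrm{Bin}(k,p_i)$ to a count with law $\mathrm{Bin}(k,f(p))$, for every $p\in[0,1]^n$.*

*Proof.* Replace each count by an independent uniform binary word of length $k$ with that many ones. Word $i$ then consists of independent Bernoulli$(p_i)$ bits. At each position, read the $n$ bits $B$ and output 1 with probability $f(B)$. Multi-affinity gives $\mathbb Ef(B)=f(p)$. Return the number of ones. □

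**Proposition A.2 (Sufficiency).** *Every ordinal sum of probability calculi is finitely composable. It remains so after adding a continuous decreasing involution $N$ with $S(x,y)=N(T(Nx,Ny))$.*

*Proof.* Let $Z$ contain 0, 1, and, for each multiple of $\gamma$ in $[0,1]$, the nearest idempotents weakly below and weakly above it. The *cells* are the points of $Z$ and the open gaps between them. A gap longer than $\gamma$ contains a multiple of $\gamma$, whose nearest idempotents must be the endpoints of the gap. Such a gap is therefore a component.

Every component lies in one gap and is closed under $T$ and $S$ by (3). Consequently each cell is closed under both operations. For operands in different cells, the operations are $\min$ and $\max$.

Encode $x$ by its cell. If the cell is a component, attach a $\mathrm{Bin}(k,\phi(x))$ count. For different cells, the table copies the lower label for $T$ and the higher label for $S$. For equal cells, it keeps the cell and applies Lemma A.1 to the counts, if there are any. This gives (4). Disjoint subtrees use independent randomness, so by induction the root label has law $E_x$, where $x$ is the true value.

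Read a count $j$ as $\phi^{-1}(j/k)$, and read any other cell as one of its points. The finitely many maps $\phi^{-1}$ are uniformly continuous. Choose $\gamma'>0$ so that they send distances at most $\gamma'$ to distances at most $\gamma$. Hoeffding's inequality gives $(\gamma,\delta)$-accuracy for $k\ge\log(2/\delta)/(2\gamma'^2)$.

The map $N$ preserves the set of idempotents, so it permutes the components. In their coordinates $\phi$, it becomes a decreasing homeomorphism $\bar N$ with

$$\bar N(p+q-pq)=\bar N(p)\bar N(q),\qquad 1-\bar N(pq)=(1-\bar N(p))(1-\bar N(q)).$$

Cauchy's equation gives $\bar N(p)=(1-p)^\kappa=1-p^\lambda$, and expanding at 0 gives $\lambda=\kappa=1$. Replace $Z$ by $Z\cup N(Z)$. The table for $N$ then sends each cell to its image and each count $j$ to $k-j$. □

### A.2 Deterministic Tables and Label Budgets

**Proposition A.3 (Deterministic interfaces).** *A continuous pair has deterministic interfaces at every accuracy if and only if it is min–max.*

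*Proof.* For min–max, the preceding construction uses no counts. Otherwise, by symmetry, suppose that $S$ has a component $(a,b)$. Choose $a<u<v<b$ and $c\in(a,b)$ with $Ms(c)\le s(u)$.

Consider the left-nested disjunction of $n$ copies of $c$. As $n$ grows, its label evolves by iterating one map on $M$ labels. Every label that ever occurs therefore occurs for some $n\le M$, when the value is at most $u$. For large $n$ the value is at least $v$. Accuracy $\gamma<(v-u)/2$ is thus impossible. □

**Proposition A.4 (Budget for the probability calculus).** *For $(xy,\ x+y-xy)$ and $M\ge2$, the least worst-case mean-square error of an $M$-label interface is $\Theta(1/M)$.*

*Proof.* Use only the counts $0,\dots,k$ with $k=M-1$, and read $j$ as $j/k$. The mean-square error is at most $1/(4k)$, and Hoeffding's inequality gives the budget stated in Section 4.

Leighton & Rivest (1986) prove that every randomized $M$-state machine estimating $p$ from an infinite Bernoulli$(p)$ stream has worst-case limiting mean-square error $\Omega(1/M)$. An interface yields such a machine. Fix $\zeta\in(0,1)$. On bit 0, conjoin the current label with a fresh encoding of $1-\zeta$. On bit 1, disjoin it with a fresh encoding of $\zeta$.

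On bit $B$, the true value moves from $x$ to $(1-\zeta)x+\zeta B$. Its limiting mean-square distance from $p$ is at most $\zeta/4$. An interface with mean-square error $e$ thus gives a machine with error at most $2e+\zeta/2$. Let $\zeta\to0$. □

## B Necessity of the Probability Calculus

**Notation.** Fix $0<u<v<1$ and $0<\varepsilon<1/2$. All laws below are finitely supported.

A *test* is an expression in $T$ and $S$ in which some leaves are variables and the others hold constants. Two laws are *separated* if some test has both of the following properties. With its variables drawn independently from one law, its value is at least $v$ with probability greater than $1-\varepsilon$. With the other law, its value is at most $u$ with probability greater than $1-\varepsilon$.

A *probe* $G(x;c)$ is an expression of the calculus with one distinguished leaf $x$ and a vector $c$ of values at its other leaves. A finite set $X\subset[0,1]$ is an *obstruction* if there is a probe $G$ such that any two laws on $X$ with disjoint supports have separated images under $G(\cdot\,;c)$ for some $c$. After Lemma B.1, this appendix uses only the trivial probe $G(x)=x$.

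### B.1 Label Collisions

The first lemma compares two mixtures of inputs, as in the method of two fuzzy hypotheses (Tsybakov, 2009). The mixtures come from the linear-dependence argument of Radon's theorem.

**Lemma B.1 (Collisions).** *Suppose a scheme with $M$ labels, for a calculus containing $T$ and $S$, resolves $u<v$ with advantage $\eta$. Then, for $\varepsilon=\eta/2$, no obstruction has $M+1$ points.*

*Proof.* Suppose $X$ is such an obstruction, with probe $G$. Let $\mathcal P$ be the compact set of ordered pairs of laws on $X$ with disjoint supports.

*Finitely many tests suffice.* Each pair in $\mathcal P$ has a vector $c$ and a separating test. The two probabilities depend continuously on the laws of the individual variables. The pair therefore has a neighborhood in $\mathcal P$ such that both strict inequalities persist when each variable uses its own pair from that neighborhood. Take a finite subcover $U_1,\dots,U_J$, with vectors $c_j$ and tests $F_j$.

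*One tree contains a monochromatic test.* An expression in $T,S$ has value 0 when all its leaves are 0, and value 1 when all are 1. It can therefore be made to return any chosen leaf. Along the path from that leaf to the root, fill each sibling subtree with 1 at a $T$ node and with 0 at an $S$ node.

Let $H_J$ be the tree underlying $F_J$. For $j<J$, let $H_j$ be the tree underlying $F_j$ with every leaf replaced by a copy of $H_{j+1}$. We claim that for every coloring of the leaves of $H_j$ by $\{j,\dots,J\}$, there is a color $i$ with the following property. One can keep some leaves of color $i$ and set all other leaves to 0 or 1, so that $H_j$ computes the same function of the kept leaves as the tree underlying $F_i$.

For $j=J$, keep every leaf. For $j<J$, suppose first that some copy of $H_{j+1}$ omits color $j$. Make the outer tree return that copy and apply induction. Otherwise, make each copy return one of its leaves of color $j$. This proves the claim.

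*The scheme fails on this tree.* Replace every leaf of $H_1$ by a slot $S(T(G(x;c),z),z')$. The slot returns $G(x;c)$ when $(z,z')=(1,0)$, and it returns $z'$ when $z=0$.

Consider the encoder $E$ that the scheme uses at the distinguished leaf of a slot. The $M+1$ vectors $E_x\in\mathbb R^M$, $x\in X$, satisfy a nontrivial relation $\sum_xw_xE_x=0$. Summing coordinates gives $\sum_xw_x=0$. The normalized positive and negative parts of $w$ thus form a pair in $\mathcal P$ whose two members induce the same label law. Color the slot by an index $j$ for which this pair lies in $U_j$.

Apply the claim to obtain a color $i$. Make the discarded slots return their prescribed 0 or 1, and make the slots at constant leaves of $F_i$ return those constants. Make the remaining slots return $G(x;c_i)$.

Now form two random inputs. In the first, each remaining distinguished leaf is drawn independently from the first member of its own pair. In the second, it is drawn from the second member. All other leaves have the same fixed values in both inputs.

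The leaf labels have the same joint law in both cases, so the decisions have the same law. However, one input has value at least $v$ and the other has value at most $u$, each with probability greater than $1-\varepsilon$. By (1), both decisions have probability at least $(1-\eta/2)(1/2+\eta)>1/2$. This is a contradiction. □

### B.2 What a Long Disjunction Detects

In Sections B.2 and B.3, $(a,b)$ is a component of $S$ and $a<u<v<b$. Extend its generator by $s=0$ on $[0,a]$. For all $y_1,\dots,y_n\in[0,b]$,

$$s(S(y_1,\dots,y_n))=\min\Big\{\sum_is(y_i),\ s(b)\Big\}.\tag{5}$$

The next lemma is a form of amplification by formulas (Moore & Shannon, 1956; Valiant, 1984). Put $R=32s(v)/(\varepsilon^2s(u))$.

**Lemma B.2 (Large ratios separate).** *Suppose a test has value $Y$ under $m$ and value $Y'$ under $m'$, both always at most $v$. If $\mathbb Es(Y)>R\,\mathbb Es(Y')$, then $m$ and $m'$ are separated.*

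*Proof.* Write $C=s(v)$. Since $0<\mathbb Es(Y)\le C$, we can choose $n$ so that $\mu=n\,\mathbb Es(Y)$ lies in $[8C/\varepsilon,\,16C/\varepsilon]$. Take the disjunction of $n$ independent copies of the test.

Under $m$, the sum in (5) has mean $\mu$ and variance at most $C\mu$. By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $4C/\mu\le\varepsilon/2$. Otherwise it is at least $C$, and the value is at least $v$.

Under $m'$, the mean of the sum is at most $16C/(\varepsilon R)=\varepsilon s(u)/2$. By Markov's inequality, the value exceeds $u$ with probability at most $\varepsilon/2$. □

**Lemma B.3 (Separated scales).** *Put $\rho=1/(2RM)$. Let $x_0,\dots,x_M\in(a,v)$ be distinct, and let $A_{ij}=s(T(x_i,x_j))$. If $A_{ii}>0$ and $A_{ij}\le\rho\sqrt{A_{ii}A_{jj}}$ for all $i\ne j$, these points form an obstruction.*

*Proof.* Given laws $m,m'$ on these points with disjoint supports, put $w_i=m(x_i)+m'(x_i)$. Choose $j$ maximizing $w_j\sqrt{A_{jj}}$, and assume by symmetry that $m(x_j)=w_j$. For the test $T(x,x_j)$,

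$$\mathbb Es(Y)\ge w_jA_{jj}>0,\qquad \mathbb Es(Y')\le\sum_{i\ne j}w_i\,\rho\sqrt{A_{ii}A_{jj}}\le M\rho\,w_jA_{jj}.$$

Lemma B.2 applies because $M\rho<1/R$. □

### B.3 A Detectable Exponential Moment

**Proposition B.4 (Exponential moment).** *Suppose no obstruction has $M+1$ points. Then $a$ is the left endpoint of a strict component $(a,b')$ of $T$, with generator $t$. Moreover, there is an $\alpha\in(0,\infty)$ such that any two laws on $(a,b')$ with different means of $e^{-\alpha t}$ are separated.*

*Proof.* Steps 1–4 each exclude one case by constructing an obstruction with $M+1$ points.

*Step 1: idempotents of $T$ do not accumulate at $a$ from above.* Otherwise choose idempotents $v>x_0>\dots>x_M>a$ with $s(x_{i+1})\le\rho^2s(x_i)$. For $i\le j$ we have $A_{ij}=s(x_j)$, so Lemma B.3 applies. Hence $T$ has a component $(a',b')$ with $a'\le a<b'$. Let $t$ be its generator.

*Step 2: $t(a)=\infty$.* Otherwise take any $M+1$ points in $(a,\min\{b',v\})$ and two laws on them with disjoint supports. Name the laws so that the largest support point $x$ of $m$ exceeds the largest support point $x'$ of $m'$. Choose $c$ with $t(c)=t(a)-t(x')$. Then $T(x',c)=a<T(x,c)$. The test $T(\cdot,c)$ has $\mathbb Es(Y')=0<\mathbb Es(Y)$, so the points form an obstruction by Lemma B.2.

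Thus $a'=a$ and the component is strict. Fix $r_0>0$ with $t^{-1}(r_0)<v$, and define

$$\psi(r)=-\log s(t^{-1}(r))\quad(r\ge r_0),\qquad D(L)=\sup_{r\ge r_0}\,[\psi(r+L)-\psi(r)]\quad(L\ge0).$$

The function $\psi$ is continuous and increases to infinity. The function $D$ is nondecreasing and subadditive.

*Step 3: $D(1)<\infty$.* Otherwise take $x_i=t^{-1}(r_0+i)$ for $0\le i\le M$. Given two laws with disjoint supports, let $i$ be the least index in either support, say with $m(x_i)=w>0$. Choose $r>r_0+M$ with $we^{\psi(r+1)-\psi(r)}>R$. Put $c=t^{-1}(r-r_0-i)$. The test $T(\cdot,c)$ satisfies

$$\mathbb Es(Y)\ge we^{-\psi(r)},\qquad \mathbb Es(Y')\le e^{-\psi(r+1)}.$$

Lemma B.2 again gives an obstruction.

It follows that $D$ is finite everywhere. By Fekete's lemma,

$$\alpha=\lim_{L\to\infty}D(L)/L=\inf_{L>0}D(L)/L<\infty.$$

*Step 4: $\alpha>0$.* Otherwise $\psi(r)=o(r)$. We first show that $\limsup_{r\to\infty}[2\psi(r)-\psi(2r)]=\infty$. Suppose this difference were at most $K$ for all large $r$. Choose a large $r$ with $\psi(r)>K$. Induction gives $\psi(2^nr)-K\ge2^n(\psi(r)-K)$, contradicting $\psi(r)=o(r)$.

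We can therefore choose $r_0\le q_0<\dots<q_M$ successively so that

$$2\psi(q_j)-\psi(2q_j)\ge\psi(2q_i)+2\log(1/\rho)\qquad(i<j).$$

For $x_i=t^{-1}(q_i)$ and $i<j$,

$$A_{ij}=e^{-\psi(q_i+q_j)}\le e^{-\psi(q_j)}\le\rho\,e^{-[\psi(2q_i)+\psi(2q_j)]/2}=\rho\sqrt{A_{ii}A_{jj}}.$$

Lemma B.3 gives an obstruction.

*Step 5: the moment is detectable.* Put $\omega(L)=\sup_{0\le z\le L}[D(z)-\alpha z]$, so that $\omega(L)=o(L)$. For each $L>0$, the bound $D(L)\ge\alpha L$ provides an $r\ge r_0$ with $\psi(r+L)-\psi(r)\ge\alpha L-1$. The increments of $\psi$ over $[r,r+z]$ and $[r+z,r+L]$ are at most $D(z)$ and $D(L-z)$. Hence

$$\alpha z-1-\omega(L)\ \le\ \psi(r+z)-\psi(r)\ \le\ \alpha z+\omega(L)\qquad(0\le z\le L).\tag{6}$$

Let $m,m'$ be laws on $(a,b')$ whose means of $e^{-\alpha t}$ are $\mu>\mu'$. Let $B$ bound $t$ on both supports. Take $L=kB$ and the corresponding $r$, and use the test $T(t^{-1}(r),x_1,\dots,x_k)$. Its value is below $v$, and its image under $s$ is $\exp\{-\psi(r+\sum_it(x_i))\}$. By (6) and independence,

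$$\frac{\mathbb Es(Y)}{\mathbb Es(Y')}\ \ge\ \Big(\frac{\mu}{\mu'}\Big)^ke^{-1-2\omega(kB)}.$$

The right side tends to infinity with $k$, so Lemma B.2 separates $m$ and $m'$. □

### B.4 From One Moment to the Product Rule

**Proposition B.5 (Rigidity).** *Let $(a,b)$ be a strict component of both $T$ and $S$, with $a<u<v<b$. If no obstruction has $M+1$ points, then (3) holds on $[a,b]$ for some $\phi$.*

*Proof. A finite-dimensional space.* Take $g=e^{-\alpha t}$ from Proposition B.4. Let $h$ range over the identity and all finite compositions of the maps $T(\cdot,c)$ and $S(\cdot,c)$ with $c\in(a,b)$. These maps are continuous on $[a,b]$, and by strictness they map $(a,b)$ into itself. Let $W$ be the real span of the constant 1 and all the functions $g\circ h$.

Suppose $\dim W>M$. Then there is a set $X\subset(a,b)$ of $M+1$ points such that $W$ restricts onto $\mathbb R^X$. Any two distinct laws on $X$ have different means of some $g\circ h$. Their images under $h$ are separated by Proposition B.4. Inserting $h$ at each variable of the separating test separates the laws themselves, so $X$ is an obstruction. Therefore $\dim W\le M$.

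*Smoothness.* We use the classical argument for finite-dimensional translation-invariant spaces (see Anselone & Korevaar, 1964). In the coordinate $r=t(x)$, the elements of $W$ are continuous on $[0,\infty]$. Precomposition with $T(\cdot,c)$ preserves $W$ and translates $r$ by $t(c)$. The translations by $\tau\ge0$ thus form a continuous matrix semigroup, which equals $e^{\tau A}$ for some operator $A$ on $W$. Consequently $w(\tau)=(e^{\tau A}w)(0)$ is smooth, and $w'=Aw\in W$.

Every $w\in W$ has a limit at infinity, so $e^{\tau A}$ converges as $\tau\to\infty$. The eigenvalue 0 of $A$ is therefore semisimple, and all other eigenvalues have negative real part. Let $\Lambda$ be the set of negatives of the nonzero eigenvalues; it contains $\alpha$. Every element of the complexification $W_{\mathbb C}$ has the form

$$\text{constant}+\sum_{\lambda\in\Lambda}p_\lambda(r)e^{-\lambda r},\tag{7}$$

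with polynomial coefficients $p_\lambda$. Each $e^{-\lambda r}$ with $\lambda\in\Lambda$ belongs to $W_{\mathbb C}$, because an eigenvector satisfies $w'=-\lambda w$.

The same argument in the coordinate $z=s(x)$ shows that the elements of $W$ are smooth in $z$ and that $W$ is closed under $d/dz$. Since $g=e^{-\alpha r}$ belongs to $W$, the coordinate $r$ is a smooth function of $z\in(0,\infty)$, and

$$\frac{dr}{dz}=-\alpha^{-1}e^{\alpha r}\frac{dg}{dz}=:\beta(r).$$

By (7), $\beta$ is a finite sum of terms $p(r)e^{-\mu r}$. It is real-valued and not identically zero. The chain rule gives

$$\beta w'\in W_{\mathbb C}\qquad\text{for all }w\in W_{\mathbb C}.\tag{8}$$

*Comparing exponents.* Call $\mu$ the exponent of a term $p(r)e^{-\mu r}$. Order complex numbers by real part and then by imaginary part. This order is compatible with addition, and all elements of $\Lambda$ are positive in it. Let $\lambda$ be the least element of $\Lambda$ and $\nu$ the greatest.

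Choose $w\in W_{\mathbb C}$ whose coefficient $q$ of $e^{-\nu r}$ is nonzero and has the largest possible degree. Let $\mu$ be the greatest exponent in $\beta$, with coefficient $p$. The term of $\beta w'$ with greatest exponent is

$$p\,(q'-\nu q)\,e^{-(\mu+\nu)r}\ne0,$$

and $q'-\nu q$ has the same degree as $q$. By (7) and (8), $\mu\le0$. If $\mu=0$, the choice of $q$ forces $p$ to be constant.

Next apply (8) to $e^{-\lambda r}$. The function $\beta e^{-\lambda r}$ lies in $W_{\mathbb C}$, and all its exponents are at most $\lambda$. By (7), they can only be 0 and $\lambda$, and the coefficient at 0 is constant. The preceding paragraph makes the coefficient at $\lambda$ constant as well. Hence

$$\beta(r)=c_0e^{\lambda r}+c_1.$$

If $c_0=0$, then $r$ is an affine function of $z$. This is impossible, since $z\mapsto r$ is a decreasing bijection of $(0,\infty)$. So $c_0\ne0$. Then $\lambda=\beta''/\beta'$ is real and positive, and $c_0,c_1$ are real.

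*Solving the equation.* Put $\phi=e^{-\lambda r}$. Then $d\phi/dz=-\lambda(c_0+c_1\phi)$. As $z$ runs from 0 to infinity, $\phi$ runs from 0 to 1. A solution of this linear equation with these limits has the form $1-e^{-\kappa z}$ with $\kappa>0$. Therefore

$$\phi=e^{-\lambda t},\qquad 1-\phi=e^{-\kappa s}.$$

Together with (2), these identities give (3). □

### B.5 The Classification

**Theorem B.6 (Finitely composable pairs).** *For a continuous t-norm $T$ and a continuous t-conorm $S$, the following are equivalent.*

1. *The pair is finitely composable.*
2. *For all $0<u<v<1$, some scheme with finitely many labels resolves $u<v$.*
3. *The pair is an ordinal sum of probability calculi.*

*If both operations are Archimedean, resolving a single pair $0<u<v<1$ is also equivalent to these conditions.*

*Proof.* Proposition A.2 gives 3 ⇒ 1. For 1 ⇒ 2, take $\gamma<(v-u)/2$ and $\delta=1/4$, and compare the readout with $(u+v)/2$.

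Assume 2. For each component of $S$, choose $u<v$ inside it and apply Lemma B.1 and Proposition B.4. The left endpoint of every component of $S$ is thus the left endpoint of a strict component of $T$. The reflection $x\mapsto1-x$ exchanges t-norms with t-conorms and preserves condition 2. Hence the right endpoint of every component of $T$ is the right endpoint of a strict component of $S$.

Let $(a,b)$ be a component of $S$. We obtain a strict component $(a,b')$ of $T$, and then a strict component $(a'',b')$ of $S$. The point $a<b'$ is idempotent for $S$, so $a\le a''$. The point $a''<b'$ is a left endpoint of a component of $S$, hence idempotent for $T$, so $a''\le a$. Thus $a''=a$ and $b'=b$, and $(a,b)$ is a strict component of both operations. By reflection, the same holds for every component of $T$. Proposition B.5 now gives 3.

In the Archimedean case, the only component is $(0,1)$. Every step above can then use the same pair $u<v$ or its reflection. □

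## C Additional Connectives

The differencing argument below is classical in the theory of functional equations (Wilson, 1918).

**Lemma C.1 (Bounded degree).** *Let a calculus contain $T(x,y)=xy$ and $S(x,y)=x+y-xy$, and suppose a scheme with $M$ labels resolves some $0<u<v<1$. Let $H$ be the function obtained from an expression by fixing all leaves but one. Then $H$ is a polynomial of degree below $M$ on $(0,1)$.*

*Proof.* Take $\varepsilon$ as in Lemma B.1.

*Different means are separated.* Here $s(y)=-\log(1-y)$, and $y\le s(y)\le y/(1-v)$ for $0\le y\le v$. Suppose two laws on $[0,1]$ have means $\mu>\mu'$. The test $vx_1\cdots x_k$ has $\mathbb Es(Y)\ge v\mu^k$ and $\mathbb Es(Y')\le v(\mu')^k/(1-v)$. For large $k$, Lemma B.2 separates the laws.

*A linear relation.* Use the set $X=\{0,1/M,\dots,1\}$ and the probe

$$H(S(T(x,c),y))=H(y+(1-y)cx).$$

By Lemma B.1, $X$ is not an obstruction. Some two laws on $X$ with disjoint supports therefore give this probe equal means for all $c,y$. Their difference is a nonzero vector $w$ with

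$$\sum_{i=0}^Mw_iH(y+i\tau)=0\qquad(y>0,\ \tau>0,\ y+M\tau<1).\tag{9}$$

*Differencing.* Fix $j$ with $w_j\ne0$, and fix $x_0\in(0,1)$. Choose $(y,\tau)$ in the open region of (9) with $y+j\tau=x_0$. For $i\ne j$, a shift of $(y,\tau)$ by $\xi(-i,1)/(j-i)$ leaves $y+i\tau$ unchanged and increases $y+j\tau$ by $\xi$. Taking finite differences of (9) along all $M$ of these shifts removes every term except the $j$th. Hence the $M$th difference $\Delta_\xi^MH(x)$ vanishes for all $x$ near $x_0$ and all small $\xi$.

*Regularity.* It follows that, in a small closed interval $I$ around $x_0$, the function $H$ agrees with a polynomial of degree below $M$ on every arithmetic progression. For distinct $x,x'\in I$, the set $(x+\mathbb Q(x'-x))\cap I$ is an increasing union of progressions. So $H$ agrees with a single such polynomial on this dense set.

That polynomial is bounded by 1 on $I$, so its derivative is bounded in terms of $I$ and $M$ alone. Since $x,x'$ were arbitrary, $H$ is Lipschitz on $I$, and it equals the polynomial throughout $I$. These local polynomials agree on overlaps and therefore define one polynomial on $(0,1)$. □

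**Theorem C.2 (Finitely composable extensions).** *Let a calculus contain a continuous Archimedean t-norm $T$ and a continuous Archimedean t-conorm $S$. Its other operations may be arbitrary. The following are equivalent.*

1. *The calculus is finitely composable.*
2. *Some scheme with finitely many labels resolves some pair $0<u<v<1$.*
3. *Conjugation by one increasing homeomorphism of $[0,1]$ turns $(T,S)$ into $(xy,\ x+y-xy)$ and makes every operation sectionwise affine.*

*Proof.* Conditions 1 and 2 are invariant under conjugation, because homeomorphisms of $[0,1]$ are uniformly continuous. The implication 1 ⇒ 2 was shown in Theorem B.6.

Assume 2. By Theorem B.6, we may conjugate so that $(T,S)$ is the probability calculus. Let $h$ be obtained from an operation by fixing all but one argument. By Lemma C.1, it equals a polynomial $P$ on $(0,1)$.

Suppose $d=\deg P\ge2$. The $k$-fold iterate of $h$ is also obtained from an expression by fixing all leaves but one. On $(0,1)$ it agrees with the $k$-fold iterate of $P$, except possibly at the finitely many points that an earlier iterate of $P$ sends to 0 or 1. Lemma C.1 then gives $d^k<M$ for every $k$, a contradiction. This proves 3.

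Assume 3, and work in the new scale. Use one label for exactly 0, one for exactly 1, and counts $0,\dots,k$ for interior values. Encode an interior $p$ by a $\mathrm{Bin}(k,p)$ count.

The input labels of an operation identify which arguments are 0, which are 1, and which are interior. They thus identify an open face of the cube. On that face the operation equals a multi-affine polynomial $\tilde f$, whose vertex values lie in $[0,1]$ by continuity of $\tilde f$. At each point of the open face, $\tilde f$ is an average of all those vertex values with positive weights. It is therefore identically 0, identically 1, or strictly between them throughout the open face.

In the first two cases, return the corresponding exact label. In the third, apply Lemma A.1 to $\tilde f$. By induction, every node's label is distributed as a fresh encoding of its value. Hoeffding's inequality gives any required accuracy for large $k$, which proves 1. □
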